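# Causally interpretable meta-analysis without a sampling model for the trials: minimax rates when enrollment responds to earlier results

Claude

*Autonomous unpublished manuscript*

**Summary.** Methods for transporting inferences from several trials to a target population treat the trials as independent samples from hypothetical populations. In practice, participants are not sampled at random, and later trials are planned with earlier results in hand. We determine what can be learned when both assumptions are dropped. Enrollment may follow any unknown rule, provided that $n$ participants eventually cover a $d$-dimensional covariate space evenly at resolution $h$. For an outcome regression of smoothness $\beta$, the minimax error is of order $n^{-1/2}+h^\beta$ if enrollment is revised a bounded number of times. If it can be revised often and $\beta>2$, the error contains the additional term $h^2n^{-(\beta-2)/(2\beta+d)}$. We prove matching upper and lower bounds up to logarithmic factors. At the finest resolution, the smoothness threshold for root-$n$ estimation rises from $d/2$ to $\max(d/2,d^2/8)$. We construct an estimator that attains the rate, with finite-sample confidence intervals. Above the threshold it is asymptotically normal under every enrollment rule, without a participation model or a stability condition.

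## 1. Introduction

A body of trial evidence usually grows one study at a time. No single trial represents the population for which a decision is needed, but together the trials may span it. Dahabreh et al. (2023) showed that overlap between the target population and the collection as a whole suffices for identification, and they gave a doubly robust estimator. They also suggested that, with such overlap, some interpolation between trials may do little harm. Their analysis takes the trials to be independent and models each as if it were a random sample, while acknowledging that recruitment is outside the analyst's control.

The sampling assumption can be removed by conditioning on the participants' covariates (Donoho, 1994; Armstrong and Kolesár, 2021). That argument fails once enrollment depends on earlier outcomes. In conventional meta-analysis, such dependence is known as sequential or accumulation bias (Kulinskaya et al., 2016; ter Schure and Grünwald, 2019). Methods for adaptive experiments address it using known assignment probabilities or stability of the design (Hadad et al., 2021; Zhan et al., 2021; Li and Owen, 2023; Shen et al., 2026). A meta-analyst seldom has either. In linear models, adaptive designs can inflate the error for a single coefficient by a factor that grows with the dimension (Lattimore, 2023; Lin et al., 2023). To our knowledge, the minimax rate for a nonparametric causal mean under an unknown enrollment rule has not been determined.

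We find this rate, up to logarithmic factors, when the only requirement on enrollment is that the completed evidence covers the covariate space. Interpolation across gaps of width $h$ ordinarily has error $h^\beta$. We show that weights assigned before later enrollment is known can interpolate to second order in $h$, and no further. We then show that this barrier binds every estimator, including those that revise their weights afterwards. A bounded number of successive trials does not change the rate, but $n^{1/d}$ successive trials suffice to produce the full loss.

## 2. Data, sampling scheme, and causal estimands

Let $X\in[0,1]^d$ denote baseline covariates, $A$ treatment, $Y$ the outcome, and $Y^a$ the potential outcome under treatment $a$. Write $S=0$ for the target population and $P_0$ for its covariate law. We assume that $P_0$ has a density $f_0\le\kappa$, where $\kappa\ge1$. The estimand is
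$$
\psi=\mathrm E[Y^a\mid S=0]=\int g\,dP_0,\qquad g(x)=\mathrm E[Y^a\mid X=x,S=0].
$$
Average treatment effects are differences of two such means. We take $P_0$ as known until Section 5.2, where it is replaced by a sample.

Evidence accrues in *stages*. The covariates and treatments of all participants in a stage are fixed before any outcome of that stage is seen. They may depend in any way on earlier stages, on outside knowledge, and on randomization. A conventional trial is one stage. Several trials run independently of each other's results also count as one stage, whereas a trial with interim changes to enrollment counts as several. We call the mechanism that generates the stages a *program*. The analyst sees the data and their order, but does not know the program.

Index the participants assigned to $a$ by $i=1,\ldots,N$, in order of stage, with $N$ bounded. Let $\mathcal H_i$ contain everything determined before $Y_i$ is revealed. This includes $Y_1,\ldots,Y_{i-1}$ and all covariates in the current stage.

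## 3. Identification

### 3.1 Identifiability conditions

*A1. Consistency:* $Y_i=Y_i^a$ for participants assigned to $a$.

*A2. Sequential exchangeability:* $\mathrm E[Y_i^a\mid\mathcal H_i]=g(X_i)$. The errors $\varepsilon_i=Y_i-g(X_i)$ satisfy $\mathrm E[e^{t\varepsilon_i}\mid\mathcal H_i]\le e^{t^2/2}$ for all real $t$.

Condition A2 combines exchangeability over treatment with exchangeability over trials. It allows enrollment to depend on other participants' outcomes. It rules out selection on a participant's own unmeasured prognosis.

*A3. Coverage:* partition $[0,1]^d$ into *cells* of side $h=2^{-J}$, where $J\ge1$. By the end of the program, every cell contains at least $q\ge1$ participants assigned to $a$. We write $n=qh^{-d}$.

Condition A3 replaces positivity of participation and of treatment. It concerns only the collection as a whole, and it can be checked by counting. For independent trials whose pooled covariate density in arm $a$ is bounded below, it holds with probability tending to one for $n\asymp N$ and $h^d\asymp(\log N)/N$, with suitable constants.

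*A4. Smoothness:* $g$ is the restriction of a function in the Hölder ball $\mathcal G$ on $\mathbb R^d$. With $k=\lceil\beta\rceil-1$, members of $\mathcal G$ have derivatives of orders $0,\ldots,k$ bounded by one, and derivatives of order $k$ that are $(\beta-k)$-Hölder with constant one.

### 3.2 Implications of the conditions

Under A1 and A2, the data are informative about $g$ wherever participants were enrolled. Conditions A3 and A4 allow interpolation to the rest of the target population.

For $\ell\le q$, we call the $\ell$th participants of all the cells *layer* $\ell$. Each layer has one participant per cell, and the $q$ layers contain $n$ participants. Membership of a layer is known at enrollment.

Weights $W_i$ are *predictable* if $W_i$ is $\mathcal H_i$-measurable. For predictable weights with $\sum_iW_i^2\le V$, condition A2 gives the usual martingale bounds
$$
\mathrm E\Big(\sum_iW_i\varepsilon_i\Big)^2\le V,\qquad
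\Pr\Big[\Big|\sum_iW_i\varepsilon_i\Big|>x\Big]\le2e^{-x^2/(2V)}. \tag{1}
$$

## 4. Remarks on the sampling model

### 4.1 Why the order of enrollment matters

Consider $K$ equally weighted strata. Within each, the outcome regression is linear in disease severity, and the target population has severity 1. A first trial enrolls $q$ patients per stratum at severity 0. A second enrolls $q$ per stratum at severity 1 or 2. In a given stratum, least squares uses the second trial's mean in the first case and the average of the two means in the second. For any fixed plan, the overall estimator is unbiased with variance at most $1/(qK)$.

Now let $g=0$, let the errors be standard normal, and suppose the second trial chooses severity 2 exactly in those strata where the first trial's mean was positive. The bias is $(8\pi q)^{-1/2}$, of order $\sqrt K$ standard errors. The model is correct and the design is well conditioned. The bias arises because the weight given to the first trial depends on a later enrollment decision.

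### 4.2 Minimax rates

Let $\mathcal R(n,h,m)$ be the infimum over estimators of the largest value of $\mathrm E|\widehat\psi-\psi|$. The largest value is taken over target laws with $f_0\le\kappa$, and over outcome laws and programs with at most $m$ stages that satisfy A1–A4. We write $m=\infty$ when the number of stages is unrestricted. Throughout, $c$ and $C$ are positive constants depending only on $(d,\beta,\kappa)$. Define
$$
D_n=n^{-1/(2\beta+d)},\qquad r(n,h)=h^\beta+\mathbf 1\{\beta>2\}\,h^2D_n^{\beta-2}.
$$

**Theorem 1 (Minimax rates under unknown enrollment).**

*(a) For every finite $m$,*
$$
c\,(n^{-1/2}+h^\beta)\le\mathcal R(n,h,m)\le Cm^C(n^{-1/2}+h^\beta).
$$

*(b) For every $m\le\infty$,*
$$
\mathcal R(n,h,m)\le C\big\{n^{-1/2}+r(n,h)(\log n)^{7/2}\big\}.
$$

*(c) If $\beta>2$, then for every $m\le\infty$,*
$$
\mathcal R(n,h,m)\ge \frac{c\,h^2\min(mh,D_n)^{\beta-2}}{\log n}.
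$$
*Moreover, any interval with 95% coverage over the class has expected length at least this large, for some $g\in\mathcal G$, under a program whose enrollment ignores all outcomes.*

Parts (a), (c), and (b) are proved in Appendices A, B, and D, respectively. The case $m=1$ of part (a) is the classical fixed-design rate.

Once $m\ge D_n/h$, the bounds agree up to logarithmic factors, and the minimax rate is $n^{-1/2}+r(n,h)$. The last assertion of (c) shows that the cost cannot be avoided by inspecting the data. It must be paid even when the trials were in fact planned independently, unless the analyst knows this.

**Corollary 1 (Smoothness needed for root-$n$ estimation).** *Let $h=n^{-1/d}$. If $m$ is bounded, root-$n$ estimation is possible if and only if $\beta\ge d/2$. If $m\ge n^{1/d}$, it is possible when $\beta>\max(d/2,d^2/8)$ and impossible when $\beta<\max(d/2,d^2/8)$.*

This follows from Theorem 1 because
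$$
\frac2d+\frac{\beta-2}{2\beta+d}>\frac12\iff\beta>\frac{d^2}8 .
$$
With ten covariates, for example, the threshold rises from 5 to 12.5. For $d\le4$ it is unchanged, although a loss can still occur at coarser resolutions.

### 4.3 The second-order barrier

The exponent two comes from the following construction. Think of $1,\ldots,M$ as severity levels, studied by successive trials that work inward from the two extremes.

**Lemma 1.** *For every integer $M\ge2$, there are random distinct levels $j_1,\ldots,j_{M-1}\in\{1,\ldots,M\}$ and affine functions $v_0,\ldots,v_{M-1}$ with these properties:*

1. *$(v_t)$ is a martingale in the filtration generated by the levels, and $v_0\equiv1$;*
2. *for $t\ge1$, $v_t(y)=\pm a_t(y-j_t)$ with $0<a_t\le M$.*

The proof is in Appendix B.

Suppose the weight $W_t$ of trial $t$ depends only on $j_1,\ldots,j_t$. Then
$$
\mathrm E\sum_tW_t\,v_{M-1}(j_t)=\mathrm E\sum_tW_t\,v_t(j_t)=0.
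$$
The expected average of $v_{M-1}$ over the target is 1, however, and $v_{M-1}/M^2$ is bounded by one on $[1,M]$. Hence, for some order of enrollment, the weights err by at least $M^{-2}$ on a bounded affine function, although every level but one is studied. Appendix B converts this observation into a bound for all estimators.

## 5. Estimation and inference

### 5.1 Proposed estimator

We first construct predictable weights that reach the barrier. Each cell has a planned weight. When a participant enrolls away from the cell's center, the resulting first-order error is offset by adjusting the planned weights of nearby cells that are still vacant.

Let $\mu$ be a probability measure with $\mu(B)\le\kappa h^d$ for every cell $B$; for now, $\mu=P_0$. Let $z_B$ be the center of $B$, and put $\nu=\lceil8d\kappa J^2\rceil$. A *row in direction $j$* is a line of $2^J$ cells parallel to the $j$th axis. Its *segments* are its dyadic blocks of $2,4,\ldots,2^J$ cells.

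Run the following procedure separately in each layer, starting from planned weights $\mu(B)$.

1. When the participant of cell $B$ enrolls at $X_B$, fix the weight $w_B$ at its planned value. The cell is no longer vacant. Compute
$$
\delta_B=w_B(X_B-z_B)-\int_B(x-z_B)\,d\mu(x).
$$
2. For each direction $j$, find the smallest segment containing $B$ that has at least $2\nu$ vacant cells. If there is none, make no adjustment in that direction.
3. Otherwise, take the first $\nu$ and the last $\nu$ vacant cells of the segment. Let $s$ be the distance between the mean centers of these two groups. Add $\delta_{B,j}/(\nu s)$ to each planned weight in the first group, and subtract it from each in the last.

Let $|f|_2$ be the largest absolute value of a first or second partial derivative of $f$ on $[0,1]^d$.

**Theorem 2 (Second-order predictable weights).** *For every order of enrollment and all locations $X_B\in B$, the weights satisfy $|w_B-\mu(B)|\le h^d/J$. For every twice continuously differentiable $f$,*
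$$
\Big|\sum_Bw_Bf(X_B)-\int f\,d\mu\Big|\le C_d\,\kappa^2J^3h^2|f|_2,
$$
*where $C_d$ depends only on $d$.*

The proof is in Appendix C.

Give each participant in the $q$ layers the weight $W_i=w_B/q$, and give all other participants weight zero. These weights use neither outcomes nor the value of $\beta$.

Next we obtain a preliminary outcome regression. Let $D$ be the smallest power of $1/2$ with $D\ge\max(h,D_n)$. Let $\widehat{\mathcal G}$ consist of the functions $f\in\mathcal G$ such that, for every dyadic cube $Q$ of side $D$,
$$
\Big|\sum_{i:\,X_i\in Q}\{Y_i-f(X_i)\}\Big|\le\{2nD^d\log(2n^2)\}^{1/2}. \tag{2}
$$
The sum is over the $nD^d$ participants of the $q$ layers who lie in $Q$. Let $\widehat g$ be a measurably chosen member of $\widehat{\mathcal G}$, or zero if the set is empty. Define
$$
\widehat\psi_f=\int f\,d\mu+\sum_iW_i\{Y_i-f(X_i)\},\qquad \widehat\psi=\widehat\psi_{\widehat g}.
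$$
This is an augmented weighting estimator in which the weights $W_i$ take the place of inverse odds weights. No sample splitting is needed.

### 5.2 Inference

For $0<\alpha<1$, put $x_\alpha=(\kappa+1)\{2\log(2/\alpha)/n\}^{1/2}$ and
$$
\mathcal I=\Big[\inf_{f\in\widehat{\mathcal G}}\widehat\psi_f-x_\alpha,\ \sup_{f\in\widehat{\mathcal G}}\widehat\psi_f+x_\alpha\Big].
$$

**Theorem 3 (Properties of the estimator).** *Under A1–A4, the following hold for every program.*

1. *$\mathrm E|\widehat\psi-\psi|\le C\{n^{-1/2}+r(n,h)(\log n)^{7/2}\}$.*
2. *The interval $\mathcal I$ covers $\psi$ with probability at least $1-\alpha-1/n$. Its length is at most $2x_\alpha+Cr(n,h)(\log n)^{7/2}$.*
3. *Suppose that $P_0$ is fixed, that $\mathrm{Var}(\varepsilon_i\mid\mathcal H_i)=\sigma^2(X_i)$ for a fixed continuous function $\sigma^2$, and that $r(n,h)(\log n)^{7/2}=o(n^{-1/2})$. Then, along any sequence of programs,*
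$$
\sqrt n(\widehat\psi-\psi)\rightsquigarrow N\Big(0,\int\sigma^2f_0^2\,dx\Big).
$$

The proof is in Appendix D.

The limiting variance equals the trials' contribution to the efficiency bound of Dahabreh et al. (2023) for $n$ independent participants with uniformly distributed covariates. Above the threshold, therefore, $n$ evenly spread participants enrolled by an arbitrary rule give the same first-order precision as that random sample.

If $P_0$ is known only through an independent sample of size $n_0\ge n$, take $\mu$ to be the empirical law. In the definition of $\nu$, replace $\kappa$ by $\max_B\mu(B)/h^d$. The first assertion of Theorem 3 then holds with $11/2$ in place of $7/2$, as shown in Appendix D.

## 6. Discussion

Transporting inferences from a collection of trials does not require hypothetical trial populations, independence between trials, or knowledge of how participants were chosen. Under exchangeability, coverage and smoothness are enough. How much smoothness is needed depends on how often enrollment could respond to results. With few stages, interpolation between trials is as accurate in rate as it is for a fixed design. With many stages, it is accurate only to second order in the gaps, and further smoothness helps only through the preliminary regression.

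The closest lower bounds are those of Lattimore (2023) and Lin et al. (2023), which show that adaptivity can cost a dimension-dependent factor. Theorem 1 shows how much of that cost remains when the final design is required to cover the covariate space, and it gives a matching estimator. Chen and Andrews (2023) show that only the last batch can be used for conditional inference under unrestricted adaptivity. Our guarantees are unconditional and use participants from all stages. The smoothness thresholds of Robins et al. (2009) concern independent observations.

Several of our tools have earlier sources. Correcting a preliminary fit with predictable weights goes back at least to Deshpande et al. (2018). Passing an error forward to later weights is the principle of sigma-delta quantization (Daubechies and DeVore, 2003). The bound for the preliminary fit is a sampling inequality of the kind studied by Narcowich et al. (2005). The lower bound combines two fuzzy hypotheses (Tsybakov, 2009) with the splitting of beliefs by martingales (Aumann and Maschler, 1995).

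Some questions remain open. We have not determined the logarithmic factors, the boundary case in the second part of Corollary 1, or the exact rate when $m$ grows polynomially but is smaller than $D_n/h$. The least favorable programs concentrate each trial on thin sets, so they provide overlap at resolution $h$ and not pointwise. The lower bound also uses the analyst's ignorance of the program, and it does not apply to a fully specified, registered enrollment rule. Finally, the interval requires a known smoothness bound, our constants are conservative, and we have not studied numerical performance.

## Appendix A. Proof of Theorem 1(a)

*Lower bound.* Take $P_0$ uniform, standard normal errors, and one stage with $q$ participants at each cell center. We compare $g=0$ with two alternatives.

The first is the constant $n^{-1/2}/2$. The Kullback–Leibler divergence is $1/8$, so the total variation distance is at most $1/4$.

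The second is a sum of nonnegative smooth bumps of height $ch^\beta$ and width of order $h$, one in each cell, each vanishing at the cell's center. It belongs to $\mathcal G$, gives the same data law as $g=0$, and has $\psi\ge ch^\beta$.

In either comparison, every estimator errs by at least half the difference in $\psi$ with probability at least $3/8$ under one of the two laws. A 95% interval contains both values with probability at least $0.65$ under $g=0$. This gives a lower bound $c(n^{-1/2}+h^\beta)$ for both risk and expected length.

*Upper bound.* We use the inequality of Brudnyi and Ganzburg (1973): for a cube $Q$, a measurable set $E\subset Q$ of positive volume, and a polynomial $p$ of degree at most $k$,
$$
\sup_Q|p|\le(4d|Q|/|E|)^k\sup_E|p|.
$$
By equivalence of norms on polynomials, there is also a constant $C_0\ge1$ such that the oscillation of $p$ on a subcube of relative side $1/L$ is at most $C_0L^{-1}\sup_Q|p|$.

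Put $\Gamma=(4dm)^k$, and let $L$ be the smallest power of two with $L\ge2C_0\Gamma$. If $Lh>1$, the estimator zero satisfies the claimed bound. Otherwise, partition $[0,1]^d$ into cubes of side $Lh$.

Fix a cube $Q$ and a layer. Some stage fills at least $L^d/m$ of the cells of $Q$ in this layer. Use the first such stage, which can be recognized before its outcomes are seen. Let $E$ be the union of the cells it fills, and let $X_i$ be the corresponding covariates. Then
$$
\sup_Q|p|\le\Gamma\Big\{\max_i|p(X_i)|+C_0L^{-1}\sup_Q|p|\Big\},
$$
so $\sup_Q|p|\le2\Gamma\max_i|p(X_i)|$. By the Hahn–Banach theorem, there are weights with
$$
\sum_i|w_i|\le2\Gamma P_0(Q),\qquad \sum_iw_ip(X_i)=\int_Qp\,dP_0
$$
for all such $p$. These weights are predictable.

Sum $w_iY_i$ over cubes and average over layers. Taylor's theorem bounds the approximation error by $C\Gamma(Lh)^\beta$. The squared weights sum to at most $4\Gamma^2\kappa L^d/n$, so (1) completes the proof. ∎

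## Appendix B. Proofs of Lemma 1 and Theorem 1(c)

### Proof of Lemma 1

Let $a_1=2/(M-1)$. With equal probabilities, take
$$
j_1=1,\quad v_1(y)=a_1(y-1),\qquad\text{or}\qquad j_1=M,\quad v_1(y)=a_1(M-y).
$$
Then $\mathrm Ev_1\equiv1$.

After step $t$, the unvisited levels will be the integers strictly between $l$ and $l+\gamma$, where $\gamma=M+1-t$. Suppose that $t\le M-2$, so that $\gamma\ge3$. Suppose also that the last visit was at the left end, so that $v_t(y)=a_t(y-l)$; the other case is its mirror image.

Put $a_{t+1}=a_t\gamma/(\gamma-2)$. With probability $1-1/\gamma$, visit $l+1$ and set $v_{t+1}(y)=a_{t+1}(y-l-1)$. With probability $1/\gamma$, visit $l+\gamma-1$ and set $v_{t+1}(y)=a_{t+1}(l+\gamma-1-y)$. The conditional mean of $v_{t+1}(y)$ is
$$
a_{t+1}(1-2/\gamma)(y-l)=v_t(y).
$$
Finally, $a_t$ is increasing, and $a_{M-1}=a_1\prod_{\gamma=3}^M\gamma/(\gamma-2)=M$. ∎

### Proof of Theorem 1(c)

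We construct two mixtures of outcome laws and programs that give almost the same observed data but different values of $\psi$. In both, $P_0$ is uniform and the errors are standard normal.

If $\min(mh,D_n)<2h$, or if $n$ is bounded, the claim follows from Appendix A. Otherwise, let $L$ be the largest power of two not exceeding $\min(m/2,D_n/h)$. In this appendix, put $D=Lh$ and $M=2L$. Then $\min(mh,D_n)/4\le D\le D_n$ and $M-1\le m$.

**Step 1: a mixture in which enrollment ignores outcomes.** Partition $[0,1]^d$ into cubes of side $D$. The construction is independent across cubes, and their stages run in parallel. We describe one cube $Q$, with rescaled coordinates $u\in[0,1]^d$.

Fix a smooth function $0\le\chi\le1$, supported in the open unit cube, with $\int\chi>0$. On $Q$, put
$$
\phi(x)=\chi(u)(1,u_1)^\top,\qquad g=\theta^\top\phi,\qquad \theta\sim N(0,\tau^2I_2),\qquad \tau=\frac{c_1D^\beta}{\sqrt{\log n}}.
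$$
The resulting function on $[0,1]^d$ lies in $\mathcal G$ whenever $\|\theta\|\le c_0D^\beta$ in every cube, for a small constant $c_0$. Choose $c_1$ so that this inequality fails in a given cube with probability at most $n^{-3}$, and so that $\tau\le D^\beta/\sqrt2$. The cube contributes $\lambda(\theta)=\int_Q\theta^\top\phi\,dx$ to $\psi$.

Let section $j$ be the hyperplane $u_1=(j-1/2)/M$, for $j=1,\ldots,M$. Draw $j_1,\ldots,j_{M-1}$ as in Lemma 1, independently of $\theta$ and the errors. At stage $t$, enroll $q$ participants at a fixed point of section $j_t$ in each cell that the section meets. Every cell meets two sections and only one section is omitted, so A3 holds. The number of participants in $Q$ is at most
$$
2nD^d\le2D^{-2\beta}\le\tau^{-2}.
$$
Call this joint law $\mathbb P$. Expectations are under $\mathbb P$ unless marked otherwise.

**Step 2: a perturbation that leaves the observed law unchanged.** Put $\eta=\tau/(C_1M^2\sqrt{\log n})$, where $C_1$ is a large constant. Define $b_t\in\mathbb R^2$ by
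$$
b_t^\top(1,u_1)^\top=\eta\,v_t(Mu_1+1/2).
$$
By Lemma 1, $(b_t)$ is a martingale with $b_0=(\eta,0)^\top$ and $\|b_t\|\le\bar b:=2\eta M^2$. Also $b_t^\top\phi(X_i)=0$ for every participant in stage $t$. Let
$$
T_t=\frac{\theta}{\tau^2}-\sum_{i\text{ in stages }\le t}\phi(X_i)\varepsilon_i,\qquad \rho_t=1+b_t^\top T_t,
$$
and write $\rho=\rho_{M-1}$. We use three properties.

First, for $t\ge1$,
$$
\rho_t=1+b_t^\top T_{t-1}. \tag{3}
$$
Thus $\rho_t$ does not involve the outcomes of stage $t$. Its conditional mean, given $\theta$ and the data from earlier stages, is $\rho_{t-1}$.

Second, $-T_{M-1}$ is the gradient in $\theta$ of the logarithm of the Gaussian posterior density. Its posterior mean is zero. Since $b_{M-1}$ is a function of the observed sections,
$$
\mathrm E[\rho\mid\text{observed data}]=1. \tag{4}
$$

Third, given the sections, $\theta$ is independent of the errors, so $\mathrm E[\theta T_{M-1}^\top\mid\text{sections}]=I_2$. Therefore
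$$
\mathrm E[\rho\lambda(\theta)]=\lambda(\mathrm Eb_{M-1})=\lambda(b_0)=\eta D^d\int\chi. \tag{5}
$$

**Step 3: turning the perturbation into a program.** Because $\rho$ can be negative, we stop it. Let $G_t$ be the event that $\bar b\|T_s\|\le1/2$ for all $0\le s\le t$. Put $\widetilde\rho_0=\rho_0$ on $G_0$, and $\widetilde\rho_0=1$ otherwise. By symmetry of $\theta$, $\mathrm E\widetilde\rho_0=1$. For $t\ge1$, put $\widetilde\rho_t=\rho_t$ on $G_{t-1}$, and $\widetilde\rho_t=\widetilde\rho_{t-1}$ otherwise.

By (3), $(\widetilde\rho_t)$ is a martingale with values in $[1/2,3/2]$, and $\widetilde\rho_t$ does not involve the outcomes of stage $t$. Write $\widetilde\rho=\widetilde\rho_{M-1}$ and define $d\mathbb P'=\widetilde\rho\,d\mathbb P$. Factoring
$$
\widetilde\rho=\widetilde\rho_0\prod_{t=1}^{M-1}\frac{\widetilde\rho_t}{\widetilde\rho_{t-1}}
$$
shows how $\mathbb P'$ is generated:

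- The prior density of $\theta$ is multiplied by $\widetilde\rho_0$.
- The probability of choosing section $j_t$ is multiplied by $\widetilde\rho_t/\widetilde\rho_{t-1}$.
- Given the past, outcomes remain independent $N(g(X_i),1)$ variables.

For each fixed $\theta$, this is an enrollment rule that depends only on earlier data. It has $M-1$ stages and satisfies A1–A3.

Given the sections, each coordinate of $T_t$ is centered normal with variance at most $2/\tau^2$. Since $M\le2n$, a union bound gives
$$
\mathbb P(G_{M-1}^c)\le4M\exp(-C_1^2\log n/128)\le n^{-20}
$$
for large $C_1$. On $G_{M-1}$ we have $\widetilde\rho=\rho$. Everywhere, $|\widetilde\rho-\rho|\le1/2+\bar b\|T_{M-1}\|$, and the right side has a bounded fourth moment. Hölder's inequality gives
$$
\{\mathrm E(\widetilde\rho-\rho)^2\}^{1/2}\le Cn^{-5}. \tag{6}
$$

**Step 4: combining the cubes.** Now let $\mathbb P$ and $\mathbb P'$ denote the products over the $D^{-d}\le n$ cubes. By (4) and (6), their observed-data laws are within $Cn^{-4}$ in total variation.

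Under $\mathbb P$, the mean of $\psi$ is zero. By (5) and (6), its mean under $\mathbb P'$ is at least $\eta\int\chi-C\tau n^{-5}$. For large $n$, this is at least
$$
\Delta:=\frac\eta2\int\chi\ \asymp\ \frac{h^2D^{\beta-2}}{\log n}.
$$
The cubes are independent and $\widetilde\rho\le3/2$. Hence, under either law, $\mathrm{Var}(\psi)\le3D^d\tau^2\le3/n$, and $g\notin\mathcal G$ has probability at most $2n^{-2}$.

If $\Delta<80n^{-1/2}$, the claim follows from Appendix A. Otherwise, for large $n$, Chebyshev's inequality gives
$$
\mathbb P(g\in\mathcal G,\ \psi\le\Delta/4)\ge0.99,\qquad
\mathbb P'(g\in\mathcal G,\ \psi\ge3\Delta/4)\ge0.99.
$$
For any estimator, $\mathbb P(\widehat\psi\ge\Delta/2)+\mathbb P'(\widehat\psi<\Delta/2)\ge0.99$. Under one of the two laws, therefore, with probability at least $0.48$ we have both $g\in\mathcal G$ and an error of at least $\Delta/4$. This proves the risk bound.

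A 95% interval contains a point at most $\Delta/4$ with $\mathbb P$-probability at least $0.94$. It contains a point at least $3\Delta/4$ with $\mathbb P'$-probability at least $0.94$, and hence with $\mathbb P$-probability at least $0.93$. Thus, with $\mathbb P$-probability at least $0.85$, we have $g\in\mathcal G$ and the length is at least $\Delta/2$. Enrollment under $\mathbb P$ ignores outcomes, which proves the last assertion. ∎

## Appendix C. Proof of Theorem 2

Say that a segment *serves* an enrollment if it is chosen in step 2 of the procedure.

*Counting.* If a segment serves the enrollment in $B$, then by minimality the half containing $B$ has fewer than $2\nu$ vacant cells afterwards. Each enrollment in that half lowers its number of vacant cells, so this happens at most $2\nu$ times per half. Each segment therefore serves at most $4\nu$ enrollments. Likewise, at most $2\nu$ enrollments in each row go unserved in that row's direction.

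*Size of the weights.* We argue by induction over enrollments. Suppose that all weights fixed so far satisfy the claimed bound. Then their offsets satisfy
$$
|\delta_{B,j}|\le\{|w_B|+\mu(B)\}h/2\le2\kappa h^{d+1}. \tag{7}
$$
The two groups in step 3 are disjoint and ordered, so $s\ge\nu h$. A single adjustment thus changes a planned weight by at most $2\kappa h^d/\nu^2$. Each cell lies in $dJ$ segments, so its total adjustment is at most
$$
dJ\cdot4\nu\cdot\frac{2\kappa h^d}{\nu^2}\le\frac{h^d}J.
$$
This completes the induction. In particular, $\sum_B|w_B|\le2$.

*Accuracy.* Taylor expansion at the cell centers gives
$$
\sum_Bw_Bf(X_B)-\int f\,d\mu
=\sum_B\{w_B-\mu(B)\}f(z_B)+\sum_{B,j}\delta_{B,j}\,\partial_jf(z_B)+O(h^2|f|_2).
$$
Write the first sum as a sum over adjustments. The adjustment made for $(B,j)$ contributes
$$
-\delta_{B,j}(\bar f_+-\bar f_-)/s,
$$
where $\bar f_-$ and $\bar f_+$ are the averages of $f$ over the centers of the first and last groups.

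The quotient $(\bar f_+-\bar f_-)/s$ is a weighted average of $\partial_jf$ along the line of centers in the serving segment $I$. This line contains $z_B$. The quotient therefore differs from $\partial_jf(z_B)$ by at most $|I|\,|f|_2$, where $|I|$ is the length of $I$.

It follows that a served pair $(B,j)$ contributes at most $|\delta_{B,j}|\,|I|\,|f|_2$ to the two sums together. An unserved pair contributes at most $|\delta_{B,j}|\,|f|_2$. Within a row, the segments of each of the $J$ sizes have total length one. There are $dh^{1-d}$ rows. By the counting step and (7), the total is at most
$$
dh^{1-d}(4\nu J+2\nu)\,2\kappa h^{d+1}|f|_2\le C_d\kappa^2J^3h^2|f|_2.\qquad∎
$$

## Appendix D. Proofs of Theorem 3 and Theorem 1(b)

Let $\Lambda(f)=\sum_iW_if(X_i)-\int f\,d\mu$. For every $f$,
$$
\widehat\psi_f-\int g\,d\mu=\sum_iW_i\varepsilon_i+\Lambda(g-f). \tag{8}
$$
The weights are predictable, and at most $n$ are nonzero. By Theorem 2,
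$$
|W_i|\le\frac{\kappa+1}n,\qquad \sum_i|W_i|\le2,\qquad |\Lambda(f)|\le CJ^3h^2|f|_2. \tag{9}
$$
Applying (1) to each of the at most $n$ cubes in (2) gives $\Pr[g\in\widehat{\mathcal G}]\ge1-1/n$.

We claim that, for any $f,f'\in\widehat{\mathcal G}$, the difference $e=f-f'$ satisfies
$$
|\Lambda(e)|\le Cr(n,h)(\log n)^{7/2}. \tag{10}
$$

*The case $\beta\le2$.* Let $e_h$ be the convolution of $e$ with a smooth, even, compactly supported kernel of bandwidth $h$. Then $\sup|e-e_h|\le Ch^\beta$ and $|e_h|_2\le Ch^{\beta-2}$. By (9), $|\Lambda(e)|\le CJ^3h^\beta$. Since $J\le\log_2n$, (10) follows.

*The case $\beta>2$.* By (2) and $nD^{2\beta+d}\ge1$, the sample average of $e$ in each cube of side $D$ is at most $\zeta=CD^\beta\sqrt{\log n}$ in absolute value. By continuity, each such cube contains a point where $|e|\le\zeta$.

Fix an integer $K_0\ge2C_0$, with $C_0$ as in Appendix A. If $K_0D>1$, then $|e|_2\le2\le CD^{\beta-2}$. Otherwise, any $x\in[0,1]^d$ lies in a cube $Q'\subset[0,1]^d$ made up of $K_0^d$ cubes of side $D$. Let $p$ be the Taylor polynomial of $e$ of degree $k\ge2$ at $x$. Then $|e-p|\le CD^\beta$ on $Q'$.

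Each small cube contains a point where $|p|\le\zeta+CD^\beta$, and the oscillation of $p$ on that cube is at most $\frac12\sup_{Q'}|p|$. Hence $\sup_{Q'}|p|\le2(\zeta+CD^\beta)$. The first and second derivatives of $e$ and $p$ agree at $x$. Equivalence of norms on polynomials now gives
$$
|e|_2\le CD^{\beta-2}\sqrt{\log n}.
$$
Since $h^2D^{\beta-2}\le Cr(n,h)$, (10) follows from (9).

*Risk.* Take $f=\widehat g$ in (8). By (1), the first term has mean absolute value at most $(\kappa+1)n^{-1/2}$. The second is bounded by (10) when $g\in\widehat{\mathcal G}$, and by 6 otherwise. This proves the first assertion, and with it Theorem 1(b).

*The interval.* If $g\in\widehat{\mathcal G}$ and $|\sum_iW_i\varepsilon_i|\le x_\alpha$, then (8) with $f=g$ shows that $\psi\in\mathcal I$. By (1), this event has probability at least $1-\alpha-1/n$. The length bound follows from (10), because $\widehat\psi_f-\widehat\psi_{f'}=\Lambda(f'-f)$.

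*Asymptotic normality.* The rate condition makes the second term of (8) $o_P(n^{-1/2})$ and forces $h\to0$. By Theorem 2 and the uniform continuity of $\sigma^2$, uniformly over programs and their realizations,
$$
n\sum_iW_i^2\sigma^2(X_i)=h^{-d}\sum_BP_0(B)^2\sigma^2(z_B)+o(1)\longrightarrow\int\sigma^2f_0^2\,dx.
$$
The limit holds because the cell averages of $f_0$ converge to $f_0$ in $L_2$. Condition A2 bounds the conditional fourth moments of the errors, and $\sum_i(\sqrt nW_i)^4\le C/n$, so the conditional Lindeberg condition holds. The martingale central limit theorem with a constant limiting variance (Hall and Heyde, 1980, Chapter 3) gives the third assertion.

*A sample from the target population.* Let $\mu$ be the empirical law, and include it in $\mathcal H_1$. Put $\widehat\kappa=\max_B\mu(B)/h^d$. Since $n_0h^d\ge1$, binomial tail bounds give $\mathrm E\widehat\kappa^2\le C(\log n)^2$. Theorem 2 applies with $\widehat\kappa$, so the bound (10) gains a factor of at most $C(\log n)^2$ in expectation. Moreover,
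$$
\mathrm E\sum_iW_i^2\le\frac2q\sum_B\mathrm E\mu(B)^2+\frac2n\le\frac2q\Big(\kappa h^d+\frac1{n_0}\Big)+\frac2n\le\frac Cn .
$$
Finally, $\mathrm E|\int g\,d\mu-\psi|\le n_0^{-1/2}$. Substituting these bounds in (8) proves the statement in Section 5.2. ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* **89**, 1141–1177.

Aumann, R. J. and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* **7**, 345–356.

Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162, revised 2026.

Dahabreh, I. J., Robertson, S. E., Petito, L. C., Hernán, M. A., and Steingrimsson, J. A. (2023). Efficient and robust methods for causally interpretable meta-analysis: transporting inferences from multiple randomized trials to a target population. *Biometrics* **79**, 1057–1072. arXiv:1908.09230.

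Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics* **158**, 679–710.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* **22**, 238–270.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* **118**, e2014602118.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Kulinskaya, E., Huggins, R., and Dogo, S. H. (2016). Sequential biases in accumulating evidence. *Research Synthesis Methods* **7**, 294–305.

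Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

Li, H. H. and Owen, A. B. (2023). Double machine learning and design in batch adaptive experiments. arXiv:2309.15297.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. *Advances in Neural Information Processing Systems*.

Narcowich, F. J., Ward, J. D., and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation* **74**, 743–763.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

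ter Schure, J. and Grünwald, P. D. (2019). Accumulation bias in meta-analysis: the need to consider time in error control. arXiv:1905.13494.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhan, R., Hadad, V., Hirshberg, D. A., and Athey, S. (2021). Off-policy evaluation via adaptive weighting with data from contextual bandits. arXiv:2106.02029.
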